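# Optimal Multimarginal Schrödinger Bridge: Exact Sampling and Tight Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bondar and Halder showed that the optimal graph structure for a multimarginal Schrödinger bridge (MSB) over $s$ measures with $n$ atoms each is a minimum spanning tree. Their algorithm reads all $\Theta(s^2n^2)$ pairwise costs. We remove the dependence on $n$ and allow arbitrary probability measures. Let $\kappa$ bound $\exp(\text{cost}/\text{regularization})$. We find a tree that is optimal up to $\varepsilon$ per edge in expected time $\mathcal O(s^2(\kappa\varepsilon^{-2}+\kappa^{\mathcal O(1)}\varepsilon^{-1}))$. A matching lower bound shows that, for $\varepsilon$ below a fixed power of $1/\kappa$, the problem requires $\Theta(s^2\min\{n^2,\kappa\varepsilon^{-2}\})$ cost evaluations, with absolute constants. The main tool is a branching process that samples a Schrödinger bridge exactly from finitely many samples of its marginals. It also gives exact samples of the MSB over any tree in expected time linear in $s$.

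## I. Introduction

**Multimarginal Schrödinger bridge (MSB).** Let $\mathcal V=\{\mu_1,\dots,\mu_s\}$, $s\ge3$, be Borel probability measures on Polish spaces $\mathcal X_1,\dots,\mathcal X_s$, and let $\Pi(\mathcal V)$ be the set of their couplings. Each pair $e=\{\sigma,\sigma'\}$ carries a bounded Borel cost $c_e\ge0$ on $\mathcal X_\sigma\times\mathcal X_{\sigma'}$. Fix $\eta>0$ and a known $\kappa\ge2$ such that

$$K_e:=\exp(-c_e/\eta)\in[1/\kappa,1]\quad\text{for all }e.$$

The MSB over a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ is the minimizer in

$$\mathcal J(\mathcal G):=\min_{M\in\Pi(\mathcal V)}\ \frac1\eta\sum_{e\in\mathcal E}\int c_e\,dM+\mathrm{D_{KL}}(M\,\|\,\mu_1\otimes\cdots\otimes\mu_s).\tag{1}$$

For finite supports, the objective in (1) is the usual $\langle \boldsymbol C+\eta\log \boldsymbol M,\boldsymbol M\rangle$ divided by $\eta$, plus the sum of the marginal entropies. That sum depends on neither $M$ nor $\mathcal G$.

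**Related works.** For a prescribed tree, the MSB splits at vertices with known marginals [2]. Algorithms for prescribed graphs of bounded treewidth appear in [3], [4]. See [5] for unstructured cost tensors and [6] for graphical modeling with MSBs.

For two marginals and bounded cost, Rigollet and Stromme [7] proved that the plug-in value from $m$ samples has bias and mean squared error $\mathcal O(1/m)$, with constants exponential in $1/\eta$. Further finite-sample bounds are in [8]. Computing the plug-in value takes $m^2$ cost evaluations. Online Sinkhorn methods [9], [10] process sample streams and reach the bridge in the limit.

**Optimal graph structure.** Bondar and Halder [1] posed the problem

$$\mathcal J^{\rm opt}:=\min_{\mathcal G\text{ connected over }\mathcal V}\mathcal J(\mathcal G).\tag{2}$$

Their main theorem concerns finite supports. It states that (2) is solved by computing all bimarginal bridges and then a minimum spanning tree (MST). For supports of size $n$, they report the complexity $\mathcal O(s^2n^2\|\boldsymbol C\|_\infty^2/(\eta^2\log n))$.

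We call one evaluation of a cost $c_e$ a *query*. A *step* is a query, a draw from a marginal, a uniform random number, or an elementary real operation. For $\varepsilon\in(0,1]$, an algorithm is *$\varepsilon$-accurate* if it returns a spanning tree $\widehat{\mathcal T}$ with

$$\mathbb E\,\mathcal J(\widehat{\mathcal T})\le\mathcal J^{\rm opt}+(s-1)\varepsilon.$$

One can combine [1] with [7] by averaging, on each edge, about $1/\varepsilon$ plug-in values on about $1/\varepsilon$ samples each. This takes $\widetilde{\mathcal O}(s^2\kappa^{\mathcal O(1)}\varepsilon^{-3})$ steps. It is the best support-free bound for general costs that we can extract from the literature. We know of no earlier lower bound for (2).

**Motivation.** Snapshots such as images have very large supports, and a generative model may be accessible only through its samples. In both cases we would like to select the graph, and then use its MSB, without forming any cost matrix.

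**Contributions.** All implied constants below are absolute.

- We sample the MSB over any tree *exactly* in $s\kappa^{\mathcal O(1)}$ expected steps. To our knowledge this is new even for two marginals.
- We give an $\varepsilon$-accurate algorithm for (2), for arbitrary measures, with $\mathcal O(s^2(\kappa\varepsilon^{-2}+\kappa^{\mathcal O(1)}\varepsilon^{-1}))$ expected steps. With an extra logarithmic factor, a variant recovers the optimal tree itself whenever that tree wins by a margin $\varepsilon$ (Theorem 1).
- We prove that the leading term is optimal in $s$, $\kappa$ and $\varepsilon$ simultaneously. For $\varepsilon$ below a fixed power of $1/\kappa$ and every $n$, the query complexity of (2) is $\Theta(s^2\min\{n^2,\kappa\varepsilon^{-2}\})$ (Theorem 2).

**Organization.** Sec. II reduces (2) to an MST problem for general measures. Sec. III develops the sampler, the edge weight estimator and the algorithm. Sec. IV proves the lower bound, and Sec. V concludes.

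## II. Optimal MSB and Minimum Spanning Tree for General Measures

Consider one edge, with marginals $(\mathcal X,\mu)$, $(\mathcal Y,\nu)$ and kernel $K$. Let $\mathcal Z:=\mathcal X\sqcup\mathcal Y$, call $\mathcal X$ and $\mathcal Y$ its *sides*, and put $K(y,x):=K(x,y)$. For $z\in\mathcal Z$, let $\rho_z$ be the marginal on the side opposite to $z$.

It is known [11] that the Schrödinger system

$$u(z)\int K(z,z')u(z')\,\rho_z(dz')=1,\qquad z\in\mathcal Z,\tag{3}$$

has a Borel solution that is bounded and bounded away from zero. After redefining $u$ on null sets, (3) holds at every $z$. Define

$$p(x,y):=K(x,y)u(x)u(y),\qquad \pi:=p\,(\mu\otimes\nu),\qquad g:=\int\log u\,d\mu+\int\log u\,d\nu.$$

By (3), $\pi$ is a coupling of $\mu$ and $\nu$. We add a subscript $e$ when the edge matters.

For finite supports, the next statement is the reduction in [1], and $g_e$ is the edge weight used there. The extension is routine.

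**Proposition 1.** *For a spanning tree $\mathcal T$, the unique minimizer in (1) is $M_{\mathcal T}:=\big(\prod_{e\in\mathcal T}p_e\big)\,\mu_1\otimes\cdots\otimes\mu_s$, and $\mathcal J(\mathcal T)=\sum_{e\in\mathcal T}g_e$. Every MST for the weights $g_e$ solves (2).*

*Proof.* Integrating out leaves one at a time with (3) shows that $M_{\mathcal T}\in\Pi(\mathcal V)$. For any $M\in\Pi(\mathcal V)$, we have $\int\log p_e\,dM=g_e-\eta^{-1}\int c_e\,dM$. Hence the objective in (1) equals $\mathrm{D_{KL}}(M\|M_{\mathcal T})+\sum_{e\in\mathcal T}g_e$, which gives the first sentence. Since $c_e\ge0$, passing from a connected graph to one of its spanning trees cannot increase $\mathcal J$. ∎

The same proof applies to $s=2$. Thus $\pi$ and $g$ are the bimarginal bridge and its value, whichever solution of (3) is chosen. The objective is nonnegative and the product coupling is feasible, so $0\le g\le\log\kappa$.

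Rescale $u$ by reciprocal constants on the two sides so that $\int u\,d\mu=\int u\,d\nu=:\sqrt\Lambda$. Put $w:=1/(\sqrt\Lambda\,u)$. Then $\alpha_z:=\rho_z/(\Lambda w)$ is a probability measure, proportional to $u\rho_z$, that depends only on the side of $z$. Equation (3) gives

$$w(z)=\int K(z,\cdot)\,d\alpha_z\in[1/\kappa,1],\qquad \Lambda=\int\frac{d\rho_z}{w}\in[1,\kappa],\qquad p(x,y)=\frac{K(x,y)}{\Lambda w(x)w(y)}.\tag{4}$$

For Borel $f:\mathcal Z\to[1/\kappa,1]$, define

$$\Lambda_f:=\iint\frac{K(x,y)}{f(x)f(y)}\,d\mu\,d\nu,\qquad D_K(f):=-\int\log f\,d\mu-\int\log f\,d\nu-\log\Lambda_f .$$

**Lemma 1.**

*(i) $\iint p^2\,d\mu\,d\nu\le\kappa$.*

*(ii) With $F(x,y):=\log\frac{w(x)w(y)}{f(x)f(y)}$, we have $\Lambda_f/\Lambda=\int e^Fd\pi$ and*
$$g-D_K(f)=\log\int e^F d\pi-\int F\,d\pi\ \ge0.$$

*(iii) If $K'$ is another kernel with values in $[1/\kappa,1]$, then $g(K)-g(K')\le\int(K'/K-1)\,d\pi$.*

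*Proof.* (i) Let $S:=\|u\|_{L^2(\mu)}\|u\|_{L^2(\nu)}$ and $I:=\int u(x)u(y)\,d\pi$. Cauchy–Schwarz gives $I\le S$, and $K\ge1/\kappa$ gives $I\ge S^2/\kappa$. Thus $S\le\kappa$. Since $K\le1$, we get $\iint p^2\,d\mu\,d\nu=\int p\,d\pi\le I\le\kappa$.

(ii) The identities follow by substituting (4). The sign is Jensen's inequality.

(iii) By (ii), $g(K')\ge D_{K'}(w)=g(K)-\log\int(K'/K)\,d\pi$. Now use $\log t\le t-1$. ∎

## III. Solution of the Optimal MSB Problem from Samples

Throughout, distinct calls to a randomized procedure use independent randomness.

### A. Exact Sampling of a Bridge

We first build a random approximation of $u$. Its *expectation* is a deterministic function that nearly solves (3) at every point. We then remove the remaining error with a branching process. The contraction used in the first step goes back to [12].

**Lemma 2.** *Given $\lambda\in(0,1)$ and $z\in\mathcal Z$, one can generate $U(z)\in[\kappa^{-1/2},\kappa]$ in $(\kappa/\lambda)^{\mathcal O(1)}$ steps, such that $|\mathbb EU(z)/u(z)-1|\le\lambda$.*

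*Proof.* Let $\delta:=\lambda/(15\kappa^2)$. Draw $m$ points from each marginal, and write hats for the empirical measures. Let $\mathcal S$ consist of these $2m$ points and $z$. For positive $f$ on $\mathcal S$, set

$$(\Phi f)(t):=\frac{\int K(t,\cdot)f^{-1}\,d\hat\rho_t}{\int f^{-1}\,d\hat\rho_t}\in[1/\kappa,1],\qquad t\in\mathcal S.$$

Let $d(f,f')$ be the larger of the oscillations of $\log(f/f')$ on the two sides of $\mathcal S$. We claim that

$$\max_{\mathcal S}|\log(\Phi f/\Phi f')|\le d(f,f'),\qquad d(\Phi f,\Phi f')\le(1-1/\kappa)\,d(f,f').\tag{5}$$

Put $\phi:=\log(f/f')$ and $f_\tau:=f'e^{\tau\phi}$. The $\tau$-derivative of $\log(\Phi f_\tau)(t)$ is $\int\phi\,d\beta-\int\phi\,d\beta_t$, where $\beta\propto\hat\rho_t/f_\tau$ and $\beta_t\propto K(t,\cdot)\beta$ are probability measures. The measure $\beta$ depends only on the side of $t$, and $\beta_t\ge\beta/\kappa$. Integrating over $\tau\in[0,1]$ proves (5).

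Given $t$, the numerator and denominator of $(\Phi w)(t)$ are averages of $m$ independent variables in $[0,\kappa]$. By (4), their means are $\Lambda w(t)\ge1/\kappa$ and $\Lambda\ge1$. Take $m=\mathcal O(\kappa^4\delta^{-2}\log(\kappa/\delta))$ large enough. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these averages are within a factor $e^{\pm\delta/2}$ of their means.

On that event, $|\log(\Phi w/w)|\le\delta$ on $\mathcal S$. The iterates $f_0:=1$, $f_{k+1}:=\Phi f_k$ then satisfy $d(f_0,w)\le\kappa$ and

$$d(f_{k+1},w)\le(1-1/\kappa)\,d(f_k,w)+2\delta.$$

For $k=\lceil\kappa\log(1/\delta)\rceil$, this gives $d(f_k,w)\le3\kappa\delta$. By (5), $f:=f_{k+1}$ satisfies $|\log(f/w)|\le4\kappa\delta$ on $\mathcal S$.

Return $U(z):=f(z)^{-1}(\int f^{-1}d\hat\mu)^{-1/2}$. Both $U(z)$ and $u(z)$ always lie in $[\kappa^{-1/2},\kappa]$. On the event above, $|\log(U(z)/u(z))|\le7\kappa\delta\le1$. Therefore $\mathbb E|U(z)/u(z)-1|\le14\kappa\delta+\kappa^{3/2}\delta\le\lambda$. ∎

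A *$q$-coin* is a Bernoulli variable with mean $q$. Huber's Bernoulli factory [13, Thm. 1] takes known $C>1$ and $\epsilon\in(0,1)$, together with $q$-coins for an unknown $q\le(1-\epsilon)/C$. It returns a $Cq$-coin after at most $9.5C/\epsilon$ flips in expectation, with constant work per flip. We compose two such factories, in the manner of Nacu and Peres [14].

**Lemma 3.** *Let $\Gamma>1$. Suppose we can draw independent copies of a $[-1,1]$-valued variable with unknown mean $x$, where $|\Gamma x|\le1/2$. Then we can generate a $\{\pm1\}$-valued variable with mean $\Gamma x$, using $\mathcal O(\Gamma^2)$ expected copies and steps.*

*Proof.* Let $b:=1/(\Gamma+1)<1/2$. One copy yields a $(1-x)/2$-coin. Multiply its bias by $2(1-b)$ and exchange heads and tails. The new bias is $b(1+\Gamma x)\ge b/2$, so the factory applies with $\epsilon=b/2$. Next multiply by $1/(2b)$ to obtain the bias $(1+\Gamma x)/2\le3/4$. Each stage uses $\mathcal O(\Gamma)$ expected flips of its input. Map heads to $1$ and tails to $-1$. ∎

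**Proposition 2.** *For any $z\in\mathcal Z$, one can draw exactly from $\alpha_z$, and exactly from $p(z,\cdot)\rho_z$, in $\kappa^{\mathcal O(1)}$ expected steps.*

*Proof.* Set $\gamma:=\kappa^{-2}$ and $\theta:=\gamma/8$, and take $U$ from Lemma 2 with $\lambda:=\theta^2/6$. Define the deterministic functions

$$\bar u(z):=\mathbb EU(z),\qquad \bar p(z,z'):=K(z,z')\bar u(z)\bar u(z'),\qquad r(z):=\int\bar p(z,\cdot)\,d\rho_z-1.$$

By (3), $|r|\le3\lambda=\theta^2/2$ everywhere. The variable $V(z,z'):=K(z,z')U(z)U(z')$ lies in $[\gamma,\kappa^2]$ and has mean $\bar p(z,z')$.

*Step 1: two subroutines.* Define Markov kernels on $\mathcal Z$ by

$$Q(z,\cdot):=\frac{(\bar p(z,\cdot)-\gamma)\rho_z}{1+r(z)-\gamma},\qquad P(z,\cdot):=\gamma\rho_z+(1-\gamma)Q(z,\cdot).$$

They satisfy

$$\bar p(z,\cdot)\rho_z=P(z,\cdot)+r(z)Q(z,\cdot).\tag{6}$$

To sample $Q(z,\cdot)$, repeatedly propose $z'\sim\rho_z$ and accept with probability $(V(z,z')-\gamma)/\kappa^2$. Each trial succeeds with probability $(1+r(z)-\gamma)/\kappa^2\ge1/(2\kappa^2)$. This also lets us sample $P(z,\cdot)$.

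For $z'\sim\rho_z$, the variable $(V(z,z')-1)/\kappa^2$ lies in $[-1,1]$ and has mean $r(z)/\kappa^2$. Lemma 3 with $\Gamma=\kappa^2/\theta^2$ therefore gives $R(z)\in\{\pm1\}$ with mean $r(z)/\theta^2$. Both subroutines take $\kappa^{\mathcal O(1)}$ expected steps, uniformly in $z$.

*Step 2: the branching process.* Define $\Xi(z)$ recursively by choosing one row of the table at random.

| Probability | Draw | Return |
|---|---|---|
| $1-8\theta$ | $z'\sim Q(z,\cdot)$ | $-\Xi(z')$ |
| $\theta$ | $z'\sim P(z,\cdot)$ | $-\Xi(z)\,\Xi(z')$ |
| $2\theta$ | $z'\sim Q(z,\cdot)$ | $-\tfrac12R(z)\,(1+\theta\Xi(z))\,(1+\theta\Xi(z'))$ |
| $5\theta$ | nothing | $0$ |

The recursive calls form a Galton–Watson tree with mean offspring $(1-8\theta)+2\theta+4\theta=1-2\theta$. Its expected size is $1/(2\theta)$. So the recursion terminates almost surely, in $\kappa^{\mathcal O(1)}$ expected steps. Since $(1+\theta)^2\le2$, induction from the leaves gives $|\Xi|\le1$.

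Put $\xi(z):=\theta\,\mathbb E\,\Xi(z)$. Conditioning on the first row chosen, and using $8\theta=\gamma$, we obtain

$$-\xi=(1-\gamma)Q\xi+\xi\,P\xi+r\,(1+\xi)(1+Q\xi).\tag{7}$$

*Step 3: the correction is exact.* Let $\tilde u:=\bar u(1+\xi)$, which is bounded and bounded away from zero. By (6) and then (7),

$$\begin{aligned}\tilde u(z)\int K(z,\cdot)\tilde u\,d\rho_z&=\big[(1+\xi)\big(1+P\xi+r(1+Q\xi)\big)\big](z)\\&=\big[1+P\xi-(1-\gamma)Q\xi\big](z)\\&=1+\gamma\int\xi\,d\rho_z.\end{aligned}$$

The last expression is constant on each side. Integrating against $\mu$ and against $\nu$ shows that both constants equal $\iint K(x,y)\tilde u(x)\tilde u(y)\,d\mu\,d\nu$. Hence a multiple of $\tilde u$ solves (3). By uniqueness of $\pi$, the function $\tilde u$ is almost everywhere proportional to $u$ on each side.

*Step 4: rejection.* Repeatedly propose $z'\sim\rho_z$ and accept with probability

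$$U(z')(1+\theta\Xi(z'))/(2\kappa)\in[\kappa^{-3/2}/4,\,1].$$

Given $z'$, this has mean $\tilde u(z')/(2\kappa)$. The accepted point therefore has law proportional to $u\rho_z$, which is $\alpha_z$. Multiplying the acceptance probability by $K(z,z')$ gives the law $p(z,\cdot)\rho_z$ instead. ∎

### B. Estimation of the Edge Weights

Using one exact sample per Monte Carlo term would cost $\kappa^{\mathcal O(1)}\varepsilon^{-2}$. To get the sharp factor $\kappa$, we draw only $\kappa^{\mathcal O(1)}/\varepsilon$ exact samples and reuse them. This is enough because the error in Lemma 1(ii) is of second order.

**Proposition 3.** *There is an absolute constant $a\ge13$ such that, for every $\varepsilon\in(0,1]$, one can compute $\hat g$ with $\mathbb E|\hat g-g|\le\varepsilon$ in $\mathcal O(W(\varepsilon))$ expected steps, where*

$$W(\varepsilon):=\kappa\varepsilon^{-2}+\kappa^a\varepsilon^{-1}.$$

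*Proof.* It suffices to achieve error $\mathcal O(\varepsilon)$. We may assume $\varepsilon\le\kappa^{-4}$, since the run with $\varepsilon=\kappa^{-4}$ costs $\kappa^{\mathcal O(1)}$ and serves all larger $\varepsilon$.

*Step 1: replacing $w$.* Let $N:=\lceil\kappa^4/\varepsilon\rceil$. Use Proposition 2 to store $N$ independent draws from each of the two measures $\alpha_z$, at cost $\kappa^{\mathcal O(1)}/\varepsilon$. Let $f(z)\in[1/\kappa,1]$ be the average of $K(z,\cdot)$ over the stored draws from $\alpha_z$.

By (4), $f(z)$ has mean $w(z)$ and variance at most $1/(4N)$. The values $f(x)$ and $f(y)$ on opposite sides are independent. Each of $|\log(w/f)|$, $|w/f-1|$ and $|f/w-1|$ is at most $\kappa|f-w|$. Hence the function $F$ in Lemma 1 satisfies, at every $(x,y)$,

$$\mathbb EF^2\le\frac{\kappa^2}N,\qquad \mathbb Ee^{\pm2F}\le\Big(1+\frac{\kappa}{2\sqrt N}\Big)^4\le3.\tag{8}$$

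Since $e^F\le\kappa^2$, Lemma 1(ii) gives

$$\mathbb E|g-D_K(f)|\le\mathbb E\int(e^F-1-F)\,d\pi\le\frac{\kappa^2}2\cdot\frac{\kappa^2}N\le\frac\varepsilon2.$$

It remains to estimate $D_K(f)$. We never evaluate $f$. Instead we flip $f(z)$-coins in $\mathcal O(1)$ steps each, by picking a stored point $z'$ on the opposite side uniformly and flipping a $K(z,z')$-coin.

*Step 2: the logarithmic integrals.* We use a randomly truncated series, as in [15]. Draw $x\sim\mu$ and an independent integer $T$ with $\mathbb P(T\ge k)=k^{-1/2}$ for $k\geq1$. Flip $f(x)$-coins until the first head or the $T$-th flip. Let $J$ be the number of tails, and put $L:=\sum_{k=1}^Jk^{-1/2}$.

Given $f$ and $x$, we have $\mathbb P(J\ge k)=k^{-1/2}(1-f(x))^k$. Consequently,

$$\mathbb E[L\mid f,x]=-\log f(x),\qquad \mathbb E[J\mid f,x]\le\int_0^\infty t^{-1/2}e^{-t/\kappa}dt=\sqrt{\pi\kappa},\qquad L^2\le4J.$$

Thus both the expected cost and the second moment of $L$ are $\mathcal O(\sqrt\kappa)$. Averaging $\lceil\sqrt\kappa/\varepsilon^2\rceil$ copies estimates $-\int\log f\,d\mu$ with mean absolute error $\mathcal O(\varepsilon)$, in $\mathcal O(\kappa/\varepsilon^2)$ expected steps. The integral against $\nu$ is handled in the same way.

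*Step 3: the normalizer.* Let $k:=\lceil\kappa\rceil$. Draw $x_1,\dots,x_k\sim\mu$ and $y_1,\dots,y_k\sim\nu$. Let $G_i$ be the number of $f(x_i)$-coins up to and including the first head, and define $G'_j$ likewise for $y_j$. Given $f$ and $x_i$, the variable $G_i$ has mean $1/f(x_i)\le\kappa$ and second moment at most $2/f(x_i)^2$. The statistic

$$B:=k^{-2}\sum_{i,j}K(x_i,y_j)\,G_iG'_j$$

costs $\mathcal O(\kappa^2)$ expected steps and has conditional mean $\Lambda_f$.

Given $f$, summands that share no index are independent. For two summands that share exactly one index, Jensen's inequality bounds the mean of their product by $2\Lambda^2\int e^{2F}d\pi$. Adding the diagonal terms,

$$\operatorname{Var}(B/\Lambda\mid f)\le\frac4k\int e^{2F}d\pi+\frac4{k^2}\iint p^2e^{2F}\,d\mu\,d\nu.$$

By (8) and Lemma 1(i), the right side has expectation at most $24/\kappa$.

Let $\bar B$ be the average of $\lceil1/(\kappa\varepsilon^2)\rceil$ copies of $B$, at cost $\mathcal O(\kappa/\varepsilon^2)$. Put $b:=\bar B/\Lambda$ and $t:=\Lambda_f/\Lambda$. Then $\mathbb E(b-t)^2\le24\varepsilon^2$ and $b,t\ge\kappa^{-2}$. Jensen's inequality and (8) give $\mathbb Et^{-2}\le3$. Using $|\log y|\le|y-1|+(y-1)^2/y$ with $y=b/t$, we conclude that

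$$\mathbb E|\log\bar B-\log\Lambda_f|\le\mathbb E\frac{|b-t|}t+\kappa^4\,\mathbb E(b-t)^2\le\sqrt{72}\,\varepsilon+24\kappa^4\varepsilon^2\le33\varepsilon.$$

Return the sum of the two estimates from Step 2, minus $\log\bar B$. ∎

### C. Construction of the Tree

Making all estimates accurate simultaneously would cost an extra factor $\log s$. We avoid it with the sample-and-prune method of Karger, Klein and Tarjan [16], which Chen, Gupta and Li [17] adapted to noisy weights.

Break ties by a fixed order of the edges. Given a forest $\mathcal F$, an edge is *$\mathcal F$-heavy* if its endpoints are joined in $\mathcal F$ by a path of lighter edges. The sampling lemma of [16] states the following. If each edge of a graph on $s$ vertices is sampled independently with probability $q$, and $\mathcal F$ is the minimum spanning forest of the sample, then the expected number of edges that are not $\mathcal F$-heavy is at most $s/q$. The forest and the heavy edges can be found in expected linear time [16], [18].

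**Algorithm 1** (Optimal MSB from samples). Let $\mathcal E_0$ be the set of all pairs. For $j=1,2,\dots$:

1. For each $e\in\mathcal E_{j-1}$, compute a fresh $\hat g_e$ by Proposition 3, with accuracy $\varepsilon_j:=\varepsilon/(8j^2)$.
2. Form $\mathcal S_j$ by sampling each edge of $\mathcal E_{j-1}$ independently with probability $q_j:=\min\{1,2s/|\mathcal E_{j-1}|\}$.
3. Using the weights $\hat g$, compute the minimum spanning forest $\mathcal F_j$ of $\mathcal S_j$. Let $\mathcal E_j$ consist of the edges of $\mathcal E_{j-1}$ that are not $\mathcal F_j$-heavy.
4. If $q_j=1$, return $\widehat{\mathcal T}:=\mathcal E_j=\mathcal F_j$.

The next theorem collects the upper bounds.

**Theorem 1.** *Let $\mu_1,\dots,\mu_s$ be arbitrary Borel probability measures on Polish spaces, let $\varepsilon\in(0,1]$, and let $W(\varepsilon)=\kappa\varepsilon^{-2}+\kappa^a\varepsilon^{-1}$.*

*(i) Algorithm 1 is $\varepsilon$-accurate for problem (2) and takes $\mathcal O(s^2W(\varepsilon))$ expected steps.*

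*(ii) For $\delta\in(0,1)$, one can compute in $\mathcal O(s^2W(\varepsilon)\log(s/\delta))$ expected steps a tree for which the following holds with probability at least $1-\delta$. Its cost is at most $\mathcal J^{\rm opt}+(s-1)\varepsilon$. If one spanning tree is cheaper than all others by at least $\varepsilon$, it is that tree.*

*(iii) For any spanning tree $\mathcal T$, an exact sample of the MSB $M_{\mathcal T}$ can be drawn in $s\kappa^{\mathcal O(1)}$ expected steps.*

*Proof.* (i) Let $\operatorname{mst}(\mathcal E)$ be the MST weight of $\mathcal E$ under the true weights $g$. Condition on the history before round $j$, and assume inductively that $\mathcal E_{j-1}$ is connected. Let $\mathcal T$ be a $g$-MST of $\mathcal E_{j-1}$, and let $\mathcal T'$ be the $\hat g$-MST of $\mathcal T\cup\mathcal F_j$.

An $\mathcal F_j$-heavy edge of this union is the heaviest edge on one of its cycles, so it is not in $\mathcal T'$. Hence $\mathcal T'\subseteq\mathcal E_j$, and $\mathcal E_j$ is connected. Since $\hat g(\mathcal T')\le\hat g(\mathcal T)$,

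$$\operatorname{mst}(\mathcal E_j)-\operatorname{mst}(\mathcal E_{j-1})\le\sum_{e\in\mathcal T\triangle\mathcal T'}|\hat g_e-g_e|\le\sum_{e\in\mathcal T\cup\mathcal S_j}|\hat g_e-g_e|.$$

The set $\mathcal T\cup\mathcal S_j$ is independent of the current estimates, and its expected size is at most $3s-1\le4(s-1)$. The total expected loss is therefore at most $4(s-1)\sum_j\varepsilon_j\le(s-1)\varepsilon$. Proposition 1 turns this into $\varepsilon$-accuracy.

Let $N_j:=|\mathcal E_{j-1}|$ if round $j$ is executed, and $N_j:=0$ otherwise. The sampling lemma gives $\mathbb EN_{j+1}\le\mathbb EN_j/2$. So the algorithm terminates almost surely, and its expected cost is $\mathcal O(\sum_j2^{-j}s^2j^4W(\varepsilon))=\mathcal O(s^2W(\varepsilon))$.

(ii) On each edge, take the median of $\mathcal O(\log(s/\delta))$ estimates with accuracy $\varepsilon/12$. By the Markov and Hoeffding inequalities, with probability at least $1-\delta$ all medians are within $\varepsilon/3$ of the true weights. Their MST then has excess cost at most $(s-1)\varepsilon$.

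Under the margin assumption, an edge exchange shows that each edge outside the optimal tree is heavier by at least $\varepsilon$ than every edge on the tree path joining its endpoints. Errors of $\varepsilon/3$ preserve all these comparisons, so the MST is unchanged.

(iii) Root $\mathcal T$ and draw the root from its marginal. Given the value $x$ at a parent, use Proposition 2 to draw each child $\sigma$ from $p_e(x,\cdot)\mu_\sigma$, where $e$ is the edge joining them. The joint law is $M_{\mathcal T}$. ∎

**Remark 1 (Origins of the sampler).** Representing the solution of a quadratic equation as an expectation over a branching process is classical; see Le Jan and Sznitman [19]. Bernoulli factories were combined with entropy-regularized matching, for mechanism design, in [20]. Proposition 2 adds two ingredients that make the process bounded and subcritical for every $\kappa$. It expands around the mean $\bar u$, and it subtracts $\gamma\rho_z$ from the linear part. The subtraction changes (3) only by a constant on each side.

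**Remark 2 (Scope).** The exponent $a$ is large, and we have not optimized it. Theorem 1 is a complexity result, and we make no claim about practical speed. It improves on [1] once $n^2\gg W(\varepsilon)$, and hence for all large $n$ when $\eta$, $\varepsilon$ and the cost bound are fixed. It need not help when $\eta$ shrinks like $1/\log n$.

## IV. Query Complexity of the Optimal MSB Problem

Let $\mathrm{QC}(s,n,\kappa,\varepsilon)$ be the infimum, over $\varepsilon$-accurate randomized algorithms, of the worst-case expected number of queries on instances with supports of size $n$. In our lower bound, all marginals are uniform and known to the algorithm.

Call two laws $P_0,P_1$ on $[1/\kappa,1]^{n\times n}$ a *$(\Delta,k)$-hard pair* if both of the following hold:

- $g(K_0)\ge g(K_1)+\Delta$ whenever $K_i$ is in the support of $P_i$ for $i=0,1$.
- For every adaptive randomized test that reads at most $k$ entries, the acceptance probabilities under $P_0$ and $P_1$ differ by at most $1/10$.

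**Lemma 4.** *There is an absolute constant $n_0\ge2^{14}$ with the following property. If $n\ge n_0\kappa^2$ and $2^{14}\sqrt\kappa/n\le\tau\le1$, then a $(\tau/256,\ \kappa/(50\tau^2))$-hard pair exists.*

*Proof.* For $A\in\{0,1\}^{n\times n}$, let $K_A:=(1+(\kappa-1)A)/\kappa$ entrywise, and write $g(A):=g(K_A)$. Let $\mathcal D$ be the set of $A$ whose row and column sums are all at most $n/(2\kappa)$.

*Sensitivity.* Let $A\in\mathcal D$ and $\omega:=\kappa\max w$. By (4), $\alpha_z\le\omega\rho_z$, and therefore $\kappa w(z)\le1+\omega/2$. Thus $\omega\le2$, so $\kappa w\in[1,2]$ and $\Lambda\in[\kappa/2,\kappa]$. It follows that $\kappa/4\le p/K_A\le2\kappa$.

Suppose $A\le A'$ both lie in $\mathcal D$ and differ in $h$ entries. Applying Lemma 1(iii) in both directions gives

$$\frac{\kappa h}{8n^2}\le g(A)-g(A')\le\frac{2\kappa h}{n^2}.\tag{9}$$

The set $\mathcal D$ is closed under entrywise minima. Hence $g$ is $(2\kappa/n^2)$-Lipschitz on $\mathcal D$ for the Hamming distance. Extend it to a function $\tilde g$ on the whole cube with the same Lipschitz constant.

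*Concentration.* Let $q_0:=1/(8\kappa)$ and $q_1:=(1+\tau)q_0$, and let $A_i$ have independent Bernoulli$(q_i)$ entries. For $n_0$ large, Chernoff's bound gives

$$\mathbb P(A_i\notin\mathcal D)\le2ne^{-n/(12\kappa)}\le2ne^{-\sqrt n/12}\le0.01.$$

The Efron–Stein inequality gives $\operatorname{Var}\tilde g(A_i)\le n^2q_i(2\kappa/n^2)^2\le\kappa/n^2$. By Chebyshev's inequality, $A_i$ lies with probability at least $0.98$ in

$$\mathcal A_i:=\{A\in\mathcal D:\ |g(A)-\mathbb E\tilde g(A_i)|\le10\sqrt\kappa/n\}.$$

Let $P_i$ be the law of $K_{A_i}$ conditioned on $A_i\in\mathcal A_i$.

*Separation.* Couple the matrices so that $A_0\le A_1$. The number of differing entries is binomial with mean $n^2\tau/(8\kappa)\ge8$. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$. So by (9), some $A\in\mathcal A_0$ and $A'\in\mathcal A_1$ satisfy $g(A)-g(A')\ge\tau/128$. Since $g$ varies by at most $20\sqrt\kappa/n$ on each $\mathcal A_i$,

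$$\min_{\mathcal A_0}g-\max_{\mathcal A_1}g\ge\frac\tau{128}-\frac{40\sqrt\kappa}n\ge\frac\tau{256}.$$

*Indistinguishability.* The relative entropy of Bernoulli$(q_1)$ with respect to Bernoulli$(q_0)$ is at most $(q_1-q_0)^2/(q_0(1-q_0))\le\tau^2/(4\kappa)$. By the chain rule and Pinsker's inequality, $\kappa/(50\tau^2)$ adaptive queries distinguish $A_0$ from $A_1$ with advantage at most $0.05$. The two conditionings add at most $0.04$. ∎

We next embed $\lfloor s/2\rfloor$ independent selection problems in (2). Each is analyzed in the spirit of lower bounds for best-arm identification [21].

**Proposition 4.** *If a $(20\varepsilon,k)$-hard pair exists with $k>0$, then $\mathrm{QC}\ge\lfloor s/2\rfloor\lceil s/2\rceil\,k/80$.*

*Proof.* Split the vertices into sets $\mathcal L$ and $\mathcal R$ of sizes $\ell:=\lfloor s/2\rfloor$ and $m:=\lceil s/2\rceil\ge2$. Inside $\mathcal R$ use $K\equiv1$, which has weight $0$. Inside $\mathcal L$ use $K\equiv1/\kappa$, which has the largest possible weight $\log\kappa$.

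Each $\sigma\in\mathcal L$ receives a uniformly random partner $b(\sigma)\in\mathcal R$. Draw the kernel of $\{\sigma,b(\sigma)\}$ from $P_1$, and all other kernels between $\mathcal L$ and $\mathcal R$ from $P_0$. All these choices are independent. Then $\mathcal J^{\rm opt}\le\sum_{\sigma\in\mathcal L}g_{\{\sigma,b(\sigma)\}}$.

Run an $\varepsilon$-accurate algorithm, and root its output at a fixed vertex of $\mathcal R$. Let $\delta_\sigma$ be the probability that the parent of $\sigma\in\mathcal L$ is not $b(\sigma)$. Parent edges are distinct, weights are nonnegative, and each wrong parent adds at least $20\varepsilon$. Therefore

$$\sum_{\sigma\in\mathcal L}\delta_\sigma\le\frac{s-1}{20}\le\frac\ell{10}.\tag{10}$$

Fix $\sigma\in\mathcal L$, and let $T_\sigma$ be the expected number of queries on edges from $\sigma$ to $\mathcal R$. Abort the run if it is about to exceed $B:=mk/20$ such queries. By Markov's inequality, the truncated run returns the correct parent of $\sigma$ with probability at least $1-\delta_\sigma-T_\sigma/B$.

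For $b\in\mathcal R$, let $E_b$ be the event that the truncated run either makes more than $k$ queries on $\{\sigma,b\}$ or returns $b$ as the parent of $\sigma$. Let $\mathbb P_0$ be the law of the instance modified so that all kernels from $\sigma$ to $\mathcal R$ come from $P_0$. At most $B/k+1$ of the events $E_b$ occur in any run, so $\sum_b\mathbb P_0(E_b)\le m/20+1$.

A test can decide $E_b$ by reading at most $k$ entries of the kernel of $\{\sigma,b\}$ and simulating all other kernels. Hardness thus gives $\mathbb P(E_b\mid b(\sigma)=b)\le\mathbb P_0(E_b)+1/10$. Averaging over $b$,

$$1-\delta_\sigma-\frac{T_\sigma}B\le\frac1{20}+\frac1m+\frac1{10}\le0.65.$$

Summing over $\sigma$ and using (10) gives $\sum_\sigma T_\sigma\ge\ell B/4=\ell mk/80$. ∎

**Theorem 2.** *Let $s\ge3$ and $\kappa\ge2$.*

*(i) If $n\ge n_0\kappa^2$ and $\varepsilon\le2^{-13}$, then $\mathrm{QC}=\Omega(s^2\min\{n^2,\kappa\varepsilon^{-2}\})$.*

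*(ii) If $\varepsilon\le\kappa^{-a}$, then for every $n\ge1$,*

$$\mathrm{QC}(s,n,\kappa,\varepsilon)=\Theta\big(s^2\min\{n^2,\ \kappa\varepsilon^{-2}\}\big).$$

*Proof.* (i) Apply Lemma 4 with $\tau:=\max\{5120\,\varepsilon,\ 2^{14}\sqrt\kappa/n\}\le1$, and then Proposition 4.

(ii) Here $W(\varepsilon)\le2\kappa\varepsilon^{-2}$. The upper bound follows by either running Algorithm 1 or reading all entries, whichever is cheaper.

For the lower bound, note that $\varepsilon\le2^{-13}$, so (i) covers $n\ge n_0\kappa^2$. If $4n_0\le n<n_0\kappa^2$, restrict to kernels with values in $[1/2,1]$ and apply (i) with $2$ in place of $\kappa$. Since $1/\varepsilon\ge\kappa^2>n/n_0$, this gives $\Omega(s^2n^2)$.

If $n<4n_0$, the constant kernels $1/2$ and $1$ form a $(\log2,\,1/2)$-hard pair, because the permitted tests read nothing. Proposition 4 then gives $\Omega(s^2)$, which is $\Omega(s^2n^2)$ for such $n$. ∎

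**Remark 3 (Consequences).** In the range of Theorem 2(ii), reading every cost matrix, as in [1], is query-optimal up to constants exactly when $n=\mathcal O(\sqrt\kappa/\varepsilon)$. Theorem 2(i) shows that, for general costs, every support-free bound must grow exponentially in $\max_e\|c_e\|_\infty/\eta$, even at a fixed accuracy $\varepsilon\le2^{-13}$.

## V. Conclusion

For bounded costs, a near-optimal MSB graph can be selected, and its coupling sampled exactly, at a cost independent of the support sizes and dimensions of the vertices. For $\varepsilon\le\kappa^{-a}$, we determined the number of cost evaluations needed up to absolute constants. It remains open to find the sharp dependence on $\kappa$ at coarser accuracy, and to determine how much can be saved for structured costs such as the squared Euclidean distance.
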